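# A Short Average Time Analysis of the Inversion/Rejection Method for Monotone Densities

Claude

*Autonomous unpublished manuscript*

### Abstract — Zusammenfassung

**A Short Average Time Analysis of the Inversion/Rejection Method for Monotone Densities.** We consider Devroye's generators for a nonincreasing density on $[0,\infty)$ when the density and its distribution function can be evaluated. We give short proofs of his average time results for halving (support in $[0,1]$), doubling (bounded density) and Newton-Raphson iterations (bounded density, with a monotone hazard rate for the bounds). The bounds follow by comparing a point with the left end of its grid cell. One of the original inequalities needs a condition on the design parameters, which we determine exactly.

*AMS Subject Classifications:* 65C10, 65C05.

*Key words and phrases:* Random variate generation, inversion/rejection method, monotone density, hazard rate, average time analysis.

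**Eine kurze Analyse des mittleren Zeitverhaltens der Umkehr/Zurückweisungsmethode.** Für nichtsteigende Dichten mit berechenbarer Dichte- und Verteilungsfunktion geben wir kurze Beweise der Resultate von Devroye über das Halbieren (Träger in $[0,1]$), das Verdoppeln (beschränkte Dichte) und Newton-Raphson-Iterationen (beschränkte Dichte, für die Schranken monotone Ausfallrate). Eine der ursprünglichen Ungleichungen erfordert eine Bedingung an die Parameter, die wir genau bestimmen.

## 1. Introduction

In this paper we simplify the analysis of the inversion/rejection method of Devroye (1984). The method generates a random variate with a monotone density $f$, that is, a nonincreasing density on $[0,\infty)$, from evaluations of $f$ and of its distribution function $F$. It finds a cell of a grid in $N_s$ search steps, and then a point of that cell in $N_r$ rejection trials. Arithmetic is assumed to be exact, and independent uniform $[0,1]$ variates are available.

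The main result of that paper is the evaluation of $E(N_s)$ and $E(N_r)$, which is spread over its theorems 1, 3, 4 and 5. We prove all four, together with the auxiliary theorem 2. The only correction concerns one outer bound of theorem 1, which is false for some parameter values (remark 1).

The original proofs write the averages as series and estimate them term by term, separately for each grid and each class of hazard rates. We bound the integrands instead. Let $a(x)$ be the left end of the cell containing $x$.

- (i) On a geometric grid of ratio $q$ we have $x/q<a(x)\le x$. Applying $\log$ to this inequality bounds the search, and applying $f$ to it bounds the rejection step. Halving and doubling are settled together, with no series to estimate.
- (ii) On the Newton-Raphson grid we have $0\le a(x)\le x$. Applying a monotone hazard rate to this inequality gives the bounds for both classes of hazard rates at once.

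The auxiliary theorem originally relied on two inequalities of Steffensen and one from Hardy, Littlewood and Pólya. These are not needed here.

Several ingredients are old. The algorithms, the comparison of a cell's index with a logarithm, the treatment of convex densities, and the short argument for $E(N_s)=E(N_r)$ are Devroye's; see also Devroye (1986, section VII.4). The rejection bound in (i) is a pointwise form of Cauchy's condensation argument, which Devroye carries out rectangle by rectangle. Geometric staircases for monotone laws also occur in Birgé (1987) and in Chewi, Gerber, Lu, Le Gouic and Rigollet (2021). The use of the cumulative hazard as a change of scale is standard (see Barlow, Marshall and Proschan (1963)). No result of these papers is assumed below.

## 2. The Inversion/Rejection Method

Let $f$ be monotone. A grid defines disjoint *cells* $[a,b)$ of total probability 1, with $f(a)<\infty$ for each cell.

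**Step 1:** [*Inversion.*] Draw a uniform variate $U$. Evaluate $F$ at grid points, in a prescribed order, until the cell with $F(a)\le U<F(b)$ is identified.

**Step 2:** [*Rejection.*] Draw $X$ uniformly from $[a,b)$ and $W$ uniformly from $[0,f(a)]$. Return $X$ if $W\le f(X)$, and repeat step 2 otherwise.

Here $N_s$ counts the evaluations of $F$, and $N_r$ the executions of step 2. Let $n(x)$ be the number of evaluations spent when step 1 selects the cell containing $x$. Put $g(x)=f(a(x))$ on cells of positive probability, and $g(x)=0$ elsewhere. Thus $f\le g$ almost everywhere.

**Lemma:** *The output $X$ has density $f$, and*

$$N_s=n(X),\qquad E(N_r)=\int g .$$

*Proof:* A cell $[a,b)$ of mass $p>0$ is selected with probability $p$. Step 2 draws uniform points from a rectangle until one falls in the region under $f$, which lies in the rectangle and has area $p$. Hence the output has conditional density $f/p$ on the cell, and the conditional mean of $N_r$ is $(b-a)f(a)/p$. Multiply by $p$ and add over the cells. Finally, $X$ lies in the selected cell, so $N_s=n(X)$. ∎

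From now on $X$ denotes the output and $B=f(0)$. Also, $\log_+=\max(\log,0)$, and $E(Y;A)$ is the integral of $Y$ over the event $A$. Expectations may be infinite.

## 3. Algorithms

### 3.1. Halving and Doubling

Fix $t>0$ and $q>1$, and take the grid points $tq^k$, $k\in\mathbb Z$. The search evaluates $F(t)$. It then walks down the grid if $U<F(t)$, and up the grid otherwise, until $U$ is bracketed. We call this the *two-sided* algorithm. Devroye's two algorithms arise when one side of $t$ is made a single cell.

- *Halving:* $f$ vanishes outside $[0,1]$, $t<1$, and $[t,1)$ is a single cell. His parameter is $r=1/q$.
- *Doubling:* $B<\infty$, and $[0,t)$ is a single cell. His parameter is $r=q$.

In the *convex version*, for convex $f$, each rectangle in step 2 is replaced by the trapezoid under the chord of $f$. Define

$$H(f)=E\Big(\log_+\frac1X\Big),\qquad H_t(f)=E\Big(\log_+\frac Xt\Big).$$

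Parts (i) and (ii) of the next theorem are theorems 1 and 3 of Devroye (1984). Part (iii) makes precise his closing suggestion that the two algorithms be combined.

**Theorem 1:** *Let $f$ be a monotone density.*

*(i) [Halving.] Let $f$ vanish outside $[0,1]$, let $r,t\in(0,1)$, and put*

$$D=\frac1{\log(1/r)}\int_0^t f(x)\log\frac tx\,dx,\qquad D_0=\frac{\log t+H(f)}{\log(1/r)} .$$

*Then*

$$1+D_0\le 1+D\le E(N_s)\le 1+F(t)+D,\qquad 1\le E(N_r)\le \frac{F(rt)}r+(1-t)f(t).$$

*If $t\ge r$, then also*

$$1+F(t)+D\le 2+D_0,\qquad \frac{F(rt)}r+(1-t)f(t)\le\frac{F(r)}r\le\frac1r .$$

*In particular, for $t=r$, $E(N_s)$ lies between $H(f)/\log(1/r)$ and $1+H(f)/\log(1/r)$.*

*(ii) [Doubling.] Let $B<\infty$, $t>0$ and $r>1$. Then*

$$1+\frac{H_t(f)}{\log r}\le E(N_s)\le 2+\frac{H_t(f)}{\log r},\qquad 1\le Bt+1-F(t)\le E(N_r)\le Bt+r .$$

*For convex $f$ and the convex version, the bounds on $E(N_r)$ become $1\le E(N_r)\le (Bt+r+1)/2$.*

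*(iii) [Two-sided search.] Let $t>0$ and $q>1$, with no condition on $B$ or on the support. Then*

$$1+E\Big|\log_q\frac Xt\Big|\le E(N_s)\le 2+E\Big|\log_q\frac Xt\Big|,\qquad 1\le E(N_r)\le q .$$

*Proof:* Let $G$ be the union of the geometric cells, so that $G=(0,t)$, $[t,\infty)$ and $(0,\infty)$ in the three cases. For $x\in G$,

$$x/q<a(x)\le x. \tag{1}$$

*Apply $\log_q$ to (1).* On $G$, the search makes $n(x)=1+\log_q(t/a(x))$ evaluations if $x<t$, and $n(x)=2+\log_q(a(x)/t)$ if $x\ge t$. In both cases $1+d(x)\le n(x)\le 2+d(x)$, where $d(x)=|\log_q(x/t)|$. On the cell outside $G$, if there is one, $n(x)=1$. Setting $x=X$ gives

$$1+E(d(X);X\in G)\le E(N_s)\le 1+P(X\in G)+E(d(X);X\in G). \tag{2}$$

*Apply $f$ to (1).* This gives $f(x)\le g(x)\le f(x/q)$ almost everywhere on $G$. Integrating,

$$c+P(X\in G)\le E(N_r)\le c+q\,P(qX\in G), \tag{3}$$

where $c$ is the integral of $g$ outside $G$. In the three cases, $c\le(1-t)f(t)$, $c=Bt\ge F(t)$, and $c=0$. Substituting for $G$ and $c$ in (2) and (3), and noting that $N_r\ge1$, we obtain the bounds on $E(N_s)$ and $E(N_r)$ for all three algorithms.

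For the outer bounds in (i), note that

$$D_0=E\big(\log_q(t/X)\big)=D-E\big(\log_q(X/t);X\ge t\big). \tag{4}$$

The last expectation is nonnegative, so $D_0\le D$. If $t\ge r$, then $X/t\le q$, so it is at most $1-F(t)$. Also, when $t\ge r$,

$$(1-t)f(t)\le\int_t^1f(rx)\,dx=\frac{F(r)-F(rt)}r .$$

Finally, the lemma and its proof apply equally to trapezoids. The area of a trapezoid is the average of $(b-a)f(a)$ and $(b-a)f(b)$, and the second of these is at most the mass of the cell. So the convex version replaces any upper bound $C$ for $E(N_r)$ by $(C+1)/2$. ∎

**Remark 1:** [*The range of $t$.*] Devroye (1984) states $1+F(t)+D\le2+D_0$ without a condition on $t$. Some condition is necessary: for the uniform density with $r=e^{-1}$ and $t=e^{-4}$, the right side equals $-1$. By (4), the inequality holds whenever

$$\int_t^1\big(1-\log_q(x/t)\big)f(x)\,dx\ge0 .$$

Both factors are nonincreasing, so the mean of their product over $[t,1]$ is at least the product of their means (Chebyshev's integral inequality). Therefore the inequality holds for all monotone densities on $[0,1]$ if and only if it holds for the uniform one, that is, if and only if

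$$\log(1/t)\le(1-t)\big(1+\log(1/r)\big).$$

The next statement, which is theorem 2 of Devroye (1984), relates $H(f)$ to more familiar quantities.

**Theorem 2:** *Let $f$ be a monotone density.*

*(i) $H(f)\ge\log(1/E(X))$.*

*(ii) If $f$ vanishes outside $[0,1]$, then $1\le H(f)\le1+\log B$.*

*(iii) $\int f\log_+f\le H(f)\le2\int f\log_+f+4/e$. Hence $H(f)$ is finite exactly when $f\log_+f$ is integrable.*

*Proof:* (i) is Jensen's inequality, since $\log_+\ge\log$.

For (ii), concavity of $F$ on $[0,1]$ gives $X\le F(X)\le BX$. Take logarithms and expectations. As $F(X)$ is uniform, $E(-\log F(X))=1$.

In (iii), the lower bound follows from $xf(x)\le1$. For the upper bound, put $y=1/(\sqrt x\,f(x))$ in $\log y\le y/e$, wherever $f(x)>0$. This yields

$$f(x)\log\frac1x\le2f(x)\log_+f(x)+\frac2{e\sqrt x},$$

which we integrate over $(0,1)$. ∎

### 3.2. Newton-Raphson Iterations

Let $B<\infty$, and let $h=f/(1-F)$ be the hazard rate, defined for $x\ge0$ with $F(x)<1$. The grid is

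$$x_0=0,\qquad x_{i+1}=x_i+1/h(x_i),$$

stopped if $F(x_i)=1$. The search evaluates $F(x_1),F(x_2),\dots$ in turn, so $n(x)=i+1$ on $[x_i,x_{i+1})$.

If $F(x_i)<1$, then by monotonicity $f$ is positive at $x_i$ and just to its right. So the next cell is well defined and has positive mass. The masses add up to 1. Indeed, if $1-F(x_i)\ge\varepsilon>0$ for all $i$, every step would be at least $\varepsilon/B$, which forces $x_i\to\infty$ and $F(x_i)\to1$.

The following theorem contains theorems 4 and 5 of Devroye (1984).

**Theorem 3:** *For every monotone density with $B<\infty$,*

$$E(N_s)=E(N_r)=\sum_{i\ge0}(1-F(x_i)).$$

*(i) If $h$ is nonincreasing, then $E(BX)\ge1$ and $\dfrac e{e-1}\le E(N_s)\le1+E(BX)$.*

*(ii) If $h$ is nondecreasing, then $E(BX)\le1$ and $1\le E(N_s)\le\dfrac e{e-1}$.*

*Proof:* The rectangle over $[x_i,x_{i+1})$ has area $f(x_i)/h(x_i)=1-F(x_i)=P(N_s>i)$. Adding over $i$ gives the identity.

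The function $h(a(y))$ has integral exactly 1 over each cell. Therefore

$$N_s=1+\lfloor T\rfloor,\qquad\text{where }\ T=\int_0^Xh(a(y))\,dy .$$

*Apply $h$ to $0\le a(y)\le y$.* If $h$ is monotone, $h(a(y))$ lies between $h(0)=B$ and $h(y)$. Integrate over $[0,X]$, and put $Z=\int_0^Xh=-\log(1-F(X))$. We obtain

$$Z\le T\le BX\ \text{ in case (i)},\qquad BX\le T\le Z\ \text{ in case (ii)}.$$

Since $F(X)$ is uniform, $Z$ is standard exponential. Thus $E(Z)=1$ and $E(1+\lfloor Z\rfloor)=\sum_{k\ge0}e^{-k}=e/(e-1)$. Taking expectations gives all the stated bounds. ∎

**Example 1:** For an exponential density, $Z=T=BX$. Hence the constant $e/(e-1)$ is best possible in both (i) and (ii). In (i) it replaces the original lower bound 1.

**Remark 2:** [*Arbitrary hazard rates.*] The same comparison of $X$ with $a(X)$ gives a further bound, which is not needed above. For every monotone density with $B<\infty$ and $m=E(X)<\infty$,

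$$E(N_s)=E(N_r)\le1+\frac{2+\log E(BX)}{\log4}. \tag{5}$$

Thus the dependence on $E(BX)$ is at most logarithmic, whether or not $h$ is monotone.

To prove (5), put $S=1-F$. For a cell $[a,b)$ we have $S(a)-S(b)\ge(b-a)f(b)=S(a)f(b)/f(a)$, that is,

$$\frac{S(b)}{S(a)}+\frac{f(b)}{f(a)}\le1 .$$

This is Radzik's (1992) inequality for Newton's method; see also Dadush, Koh, Natura and Végh (2020, lemma 3.1). It shows that the nonincreasing function $fS$ drops by a factor of at least 4 across each cell. Applying $fS$ to $a(X)\le X$ gives $f(X)S(X)\le B\,4^{1-N_s}$, or

$$(N_s-1)\log4\le Z+\log(B/f(X)).$$

Now $Y=e^{-X/m}/(mf(X))$ satisfies $E(Y)\le1$, and $\log Y\le Y-1$ reads

$$\log(B/f(X))\le Y-1+X/m+\log(Bm).$$

Taking expectations in the last two displays proves (5).

## References

Barlow, R. E., Marshall, A. W., Proschan, F.: Properties of probability distributions with monotone hazard rate. Annals of Mathematical Statistics *34*, 375–389 (1963).

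Birgé, L.: On the risk of histograms for estimating decreasing densities. Annals of Statistics *15*, 1013–1022 (1987).

Chewi, S., Gerber, P., Lu, C., Le Gouic, T., Rigollet, P.: Rejection sampling from shape-constrained distributions in sublinear time. arXiv:2105.14166 (2021).

Dadush, D., Koh, Z. K., Natura, B., Végh, L. A.: An accelerated Newton-Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634 (2020).

Devroye, L.: Random variate generation for unimodal and monotone densities. Computing *32*, 43–68 (1984).

Devroye, L.: Non-Uniform Random Variate Generation. New York: Springer 1986.

Radzik, T.: Newton's method for fractional combinatorial optimization. Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science, 659–669 (1992).
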